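# The price of exact Q-function decomposition in reinforcement learning of cooperative LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-function of a cooperative linear quadratic regulator (LQR) splits exactly into local Q-functions, and learning these separately admits better sample complexity bounds than learning their sum. In this paper, we ask whether the decomposition can nevertheless increase the number of samples needed, and by how much. For least squares temporal difference learning, we prove that the worst-case ratio of asymptotic variances is $\min\{\chi,\sqrt\kappa\}$, up to absolute constants. Here $\kappa$ is the condition number of the state covariance of the data, and $\chi$ is its condition number relative to the state covariance of the evaluated policy. Hence on-policy data with moderate exploration make every exact decomposition safe, whatever the size or mixing time of the network. We give necessary and sufficient graphical conditions for the loss to be unbounded. We also determine the gain from decomposition on well-conditioned systems. It can be quadratic in the number of agents for the Q-function, but it is only a constant for the policy gradient.

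## 1. Introduction

Knowledge of which agents interact is a basic resource for scaling multi-agent reinforcement learning. For cooperative LQR, Syed and Bai (2025a) use the state, observation and cost graphs in two ways. First, each agent discards the costs that it cannot influence. Second, it learns the Q-function of the remaining costs either with one regression (the *direct* architecture) or with a smaller regression for each cost (the *indirect* architecture). Neither step introduces approximation error. By comparing upper bounds adapted from Krauth et al. (2019), they rank the indirect architecture ahead of the direct one, and the direct one ahead of a centralized critic.

An ordering of upper bounds need not be an ordering of estimators. The local regressions share a trajectory, so their errors are correlated. Errors that cancel within one regression need not cancel across regressions with different features. This raises the question: *how much can be lost by decomposing a Q-function exactly?*

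In this paper, we answer this question in the high-accuracy limit, where sample complexity is proportional to asymptotic variance. Either step can lose an arbitrarily large factor, even with two agents. The indirect architecture can do so on every graph for which the existing bounds declare it strictly better. However, the loss never exceeds $22\min\{\chi,\sqrt\kappa\}$, and this order is attained. We also give two-sided formulas for what decomposition gains.

The closest work is Syed and Bai (2025b, Theorem 4.2), which obtains a variance reduction for decomposed policy gradients in general models. That conclusion assumes that the decomposed critic is no noisier than the centralized one. We show that the LQR analogue of this assumption can fail by any factor. Other variance comparisons (Lyu et al., 2021; Kuba et al., 2021; Spooner et al., 2021) concern score-function estimators whose critics or targets are given. In particular, Spooner et al. (2021) observe that removing irrelevant targets produces a variance term of either sign. In contrast, we study the error of learning the critic. Tu and Recht (2019) and Cheikhi and Russo (2024) study this error asymptotically, but compare it with that of model-based estimation.

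Several ideas that we use are known. The central limit argument is standard and is used for LQR by Tu and Recht (2019). A linear functional of a learned critic can have a dimension-free leading error, as in Duan and Wang (2020); see also Amortila et al. (2026). The effect of correlated errors on separate and aggregated regressions is classical (Grunfeld and Griliches, 1960; Zellner, 1962; Kuh and Welsch, 1976), as is bounding an efficiency loss by a condition number (Bloomfield and Watson, 1975). For general regressions, disaggregation can lose an infinite factor. Our bound comes from two positivity properties of LQR value matrices, one in the state space and one in the frequency domain.

Section 2 formulates the problem and Section 3 computes the variance of an arbitrary decomposition. Section 4 states the main results, Section 5 works out a two-agent example, and Section 6 concludes. The proofs are in the appendix.

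*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For a random variable, $\|f\|_2^2=\mathbb E f^2$. For symmetric $H$ and $X\succ0$, let $\|H\|_X^2=\operatorname{tr}(HXH)$ and $\operatorname{cond}(X)=\lambda_{\max}(X)/\lambda_{\min}(X)$. For stable $A$, let $\mathcal L(A,Y)=\sum_{t\ge0}A^tY(A^t)^\top$. The unit vector of a coordinate $p$ is $e_p$.

## 2. Formulation of the policy evaluation problem

Consider agents $\mathcal V=\{1,\dots,N\}$ with states $x_i\in\mathbb R^{n_x}$ and controls $u_i\in\mathbb R^{n_u}$. Let $z=(x,u)\in\mathbb R^d$, where $d=N(n_x+n_u)$. The dynamics are
$$x(t+1)=\Theta z(t)+w(t),\qquad \Theta=[A\ \ B],\qquad w(t)\sim\mathcal N(0,I).$$
The noise variance has been normalized by rescaling $z$.

The dynamics, control and cost of agent $i$ involve only the agents in $\mathcal I^i_S$, $\mathcal I^i_O$ and $\mathcal I^i_C$, respectively. Each of these sets contains $i$. The cost is $z^\top C_iz$, where $C_i$ has a state block $S_i\succeq0$ and a control block $R_i\succ0$ on $\mathcal I_C^i$ and is zero elsewhere.

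We evaluate a gain $K$ from a stationary trajectory of length $T$ generated by $u=K^{\rm play}x+\eta$, with independent $\eta\sim\mathcal N(0,\sigma_\eta^2I)$ and $\sigma_\eta>0$. Both gains are stabilizing and respect the observation sets. Let $\Sigma\succ0$ and $X=\Theta\Sigma\Theta^\top+I$ be the covariances of $z$ and $x$ in the data. Define
$$\bar K=\begin{bmatrix}I\\K\end{bmatrix},\qquad A_K=\Theta\bar K,\qquad L=\bar K\Theta,\qquad X_K=\mathcal L(A_K,I).$$
The two parameters in our results are
$$\kappa=\operatorname{cond}(X),\qquad \chi=\operatorname{cond}\big(X_K^{-1/2}XX_K^{-1/2}\big).$$
A cost matrix $C\succeq0$ has Q-function matrix $Q=\mathcal L(L^\top,C)$ and value matrix $P=\bar K^\top Q\bar K$. They satisfy $Q=C+\Theta^\top P\Theta$ and $P=\mathcal L(A_K^\top,\bar K^\top C\bar K)$.

**Critics.** A set $\mathcal J\subseteq\mathcal V$ is *closed* if it contains $\mathcal I_S^j\cup\mathcal I_O^j$ for every $j\in\mathcal J$. A *critic* is a pair $(\mathcal J,C)$ with $\mathcal J$ closed and $C\succeq0$ supported on the coordinates of $\mathcal J$. Then $Q$ and $P$ are also supported on $\mathcal J$. The least squares temporal difference estimate (Lagoudakis and Parr, 2003; Krauth et al., 2019) is the symmetric matrix $\tilde Q$ supported on $\mathcal J$ that solves
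$$\sum_{t=1}^T z_{\mathcal J}(t)z_{\mathcal J}(t)^\top\Big[z(t)^\top(\tilde Q-C)z(t)-x(t+1)^\top\tilde Px(t+1)+\operatorname{tr}\tilde P\Big]=0, \tag{1}$$
where $\tilde P=\bar K^\top\tilde Q\bar K$. This is the estimator whose error Syed and Bai (2025a) bound, taken before their eigenvalue clipping step.

**Architectures.** An *architecture* is a finite list of critics $\mathcal A=\{(\mathcal J_a,C_a)\}_a$ trained on the same trajectory. It outputs $\sum_a\tilde Q_a$. A *joint critic* for $\mathcal A$ is $(\mathcal J,\sum_aC_a)$ for any closed $\mathcal J\supseteq\bigcup_a\mathcal J_a$.

Let the value dependence set $\mathcal I_Q^j$ be the smallest closed set containing $\mathcal I_C^j$. Put $\mathcal I^i_{\rm GD}=\{j:i\in\mathcal I_Q^j\}$ and $\mathcal I^i_{\widehat Q}=\bigcup_{j\in\mathcal I^i_{\rm GD}}\mathcal I^j_Q$. For agent $i$:

- the *indirect* architecture is $\{(\mathcal I^j_Q,C_j)\}_{j\in\mathcal I^i_{\rm GD}}$;
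- the *direct* and *undecomposed direct* architectures are its joint critics on $\mathcal I^i_{\widehat Q}$ and on $\mathcal V$;
- by the *centralized* architecture we mean $(\mathcal V,\sum_{j\in\mathcal V}C_j)$.

**Policy gradients.** Let $u$ be a control coordinate of agent $i$ and $o$ a state coordinate that it observes. The corresponding *gradient entry* is
$$\langle E,Q\rangle=2e_u^\top Q\xi,\qquad E=e_u\xi^\top+\xi e_u^\top,\qquad \xi=\bar K\Gamma e_o. \tag{2}$$
For $\Gamma=X_K$ this is an entry of the gradient of the average cost (Fazel et al., 2018). For $\Gamma=X$ it is the same expression averaged over the states in the data. Our results hold for both choices. We take $\Gamma$ as given in order to isolate the error of the critic. All four architectures estimate the same gradient entries of agent $i$.

## 3. Variance of a decomposed Q-function

Fix a symmetric matrix $E$. Let $\mathcal H_{\mathcal J}$ be the space of quadratic forms in $z_{\mathcal J}$, with the $L^2$ inner product under $z\sim\mathcal N(0,\Sigma)$. Let $\Pi_{\mathcal J}$ be the orthogonal projection onto it. Since $\Sigma\succ0$, there is a unique $f\in\mathcal H_{\mathcal V}$ with
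$$\mathbb E[f(z)\,zz^\top]=\mathcal L(L,E). \tag{3}$$

**Proposition 3.1.** *For an architecture $\mathcal A$, let $f_a=\Pi_{\mathcal J_a}f$ and $M=\sum_af_a(z)P_a$. With probability tending to one, (1) has a unique solution for every critic. Moreover, $\sqrt T\langle E,\sum_a(\tilde Q_a-Q_a)\rangle$ converges in distribution to $\mathcal N(0,V_{\mathcal A}(E))$, where*
$$V_{\mathcal A}(E)=4\,\mathbb E\|M\Theta z\|^2+2\,\mathbb E\|M\|_F^2. \tag{4}$$

At a fixed confidence level, the number of samples needed to estimate $\langle E,Q\rangle$ within $\epsilon$ is asymptotically proportional to $V_{\mathcal A}(E)/\epsilon^2$. Ratios of these variances are therefore limiting ratios of sample complexities. We write $\mathrm{MSE}_{\mathcal A}$ for the sum of $V_{\mathcal A}(E)$ over an orthonormal basis of symmetric matrices. It is the mean squared Frobenius norm of the limiting error.

**Lemma 3.1.** *A single critic $(\mathcal J,C)$ with value matrix $P$ satisfies*
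$$2\,\|\Pi_{\mathcal J}f\|_2^2\,\|P\|_X^2\ \le\ V(E)\ \le\ 24\,\|\Pi_{\mathcal J}f\|_2^2\,\|P\|_X^2 .$$

Thus removing irrelevant features from a single critic costs at most a constant. With several critics, each $P_a$ in (4) receives its own multiplier $f_a$, which can destroy cancellation among the vectors $P_a\Theta z$.

## 4. Theoretical Analysis

Lemma 4.1 limits this cancellation.

**Lemma 4.1.** *Let $P_a=\mathcal L(A_K^\top,N_a)$ with $N_a\succeq0$, let $P=\sum_aP_a$, and put $\beta=\min\{\sqrt\kappa,2\chi\}$.*

*(a) For any real random variables with $\|f_a\|_2\le1$, we have $\mathbb E\|\sum_af_aP_a\|_X^2\le\beta\|P\|_X^2$.*

*(b) For any matrices $Z$ and $\pi_a$ of compatible sizes with $\|\pi_a\|\le1$, we have $\|\sum_aP_aX^{1/2}Z\pi_a\|_F^2\le\beta\|Z\|_F^2\|P\|_X^2$.*

**Theorem 4.1 (Price of decomposition).** *For every system, every architecture $\mathcal A$, every joint critic for $\mathcal A$, and every $E$,*
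$$V_{\mathcal A}(E)\le22\min\{\chi,\sqrt\kappa\}\;V_{\rm joint}(E). \tag{5}$$
*Conversely, for all $\chi_0,\kappa_0\ge1$ there is a system with at most two agents, $\chi\le\chi_0$ and $\kappa\le\kappa_0$, in which some agent and some $E$ satisfy*
$$V_{\rm ind}(E)\ge\tfrac1{140}\min\{\chi_0,\sqrt{\kappa_0}\}\;V_{\rm dir}(E)>0 .$$

The constant in (5) is independent of the dimensions, the graphs, the number of critics and the stability margins. Convexity of the costs is essential. If $C_2=-C_1$ were allowed, the joint critic would have zero variance while two critics on different sets would not.

**Corollary 4.1.** *Let $\mu=22\min\{\chi,\sqrt\kappa\}$. For every agent, $V_{\rm ind}(E)\le\mu V_{\rm dir}(E)$ for all $E$. For each of its gradient entries, $V_{\rm ind}(E)$ and $V_{\rm dir}(E)$ are both at most $\mu V_{\rm cen}(E)$. If $K^{\rm play}=K$ and $\sigma_\eta\|B\|\le1$, then $\mu\le44$.*

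A large loss therefore requires a mismatch between the data and the evaluated policy. The mismatch can come from strong exploration. It can also come from collecting all data with the initial gain, as the algorithm of Syed and Bai (2025a) does.

We next identify the graphs on which a loss can occur. An *instance* is a choice of dynamics, costs, gains and exploration level consistent with the graphs.

**Theorem 4.2 (Graphical conditions).** *Fix the three graphs, an agent $i$, and dimensions $n_x\ge3$, $n_u\ge2$.*

*(a) If the sets $\mathcal I_Q^j$, $j\in\mathcal I^i_{\rm GD}$, all coincide, the direct and indirect estimates are identical. Otherwise, for every $m\ge N$ there is an instance with $\chi\le3m$ and $\kappa\le12m^2$ such that*
$$V_{\rm ind}(E)\ge\frac m{40N}V_{\rm dir}(E)>0\ \text{ for some }E,\qquad \mathrm{MSE}_{\rm ind}\ge c\,m\,\mathrm{MSE}_{\rm dir},$$
*where $c>0$ depends only on $d$.*

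*(b) If $\mathcal I^j_Q\cap\mathcal I^i_{\widehat Q}=\emptyset$ for all $j\notin\mathcal I^i_{\rm GD}$, then $V_{\rm dir}(E)\le12V_{\rm cen}(E)$ for every instance and every $E$. Otherwise, for every $m\ge N$ there is an instance with $\chi\le3m$ and $\kappa\le12m^2$ in which a gradient entry of agent $i$ satisfies*
$$V_{\rm dir}(E)=V_{\rm ind}(E)\ge\frac m{40N}V_{\rm cen}(E)>0 .$$

The existing bounds favor the indirect architecture strictly when $\mathcal I_Q^j\subsetneq\mathcal I^i_{\widehat Q}$ for all $j\in\mathcal I^i_{\rm GD}$. By part (a), every such graph carries instances on which it is arbitrarily worse in the same Frobenius metric. By part (b), a cost that agent $i$ cannot influence can still be valuable to it, because it cancels noise from a shared upstream agent.

Finally, we determine what decomposition gains. Let $L_{\rm play}$ be the matrix $L$ for the gain $K^{\rm play}$. Let $\Lambda$ be an upper bound on
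$$\|\Sigma\|,\quad\|\Sigma^{-1}\|,\quad\|K\|,\quad\|K^{\rm play}\|,\quad\textstyle\sum_{t\ge0}\|L^t\|^2,\quad\sum_{t\ge0}\|L_{\rm play}^t\|^2 .$$
The symbols $\lesssim$ and $\asymp$ hide positive factors that depend only on $\Lambda$.

**Theorem 4.3 (Gain from decomposition).** *For any architecture, let $P=\sum_aP_a$ and $d_{ab}=(n_x+n_u)|\mathcal J_a\cap\mathcal J_b|$.*

*(a) $\mathrm{MSE}_{\mathcal A}\asymp\sum_{a,b}d_{ab}^2\operatorname{tr}(P_aP_b)$.*

*(b) If every $\mathcal J_a$ contains $i$, every gradient entry of agent $i$ satisfies $V_{\mathcal A}(E)\asymp\|P\|_F^2$.*

Part (a) replaces the upper bound of order $(\sum_ad_{aa}\|Q_a\|_F)^2$ in Syed and Bai (2025a) with a two-sided asymptotic formula in the pairwise overlaps. In part (b), the sizes of the sets do not appear at all.

For example, consider the leader in their leader–follower network, where $\mathcal I_Q^j=\{1,j\}$ for all $j$. Suppose that $\Lambda$ stays bounded as $N$ grows, as it does for identical stable agents with $K=K^{\rm play}=0$. Then $\mathrm{MSE}_{\rm dir}/\mathrm{MSE}_{\rm ind}\asymp N^2$. Yet the indirect, direct and undecomposed direct architectures estimate the leader's gradient with variances of the same order.

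## 5. Examples

Consider the leader–follower network with $N=2$, $n_x=3$ and $n_u=2$. Let $(p,q,r)$ be the leader's state and take $K=K^{\rm play}=0$ and $\sigma_\eta=1$. The dynamics are
$$p(t+1)=\sqrt m\,r(t)+m\,u_{1,1}(t)+w_p(t),$$
and every other state coordinate is pure noise. Up to arbitrarily small control penalties, the costs are
$$c_1=(p/\sqrt m-q)^2,\qquad c_2=(p/\sqrt m+q)^2.$$
This is the case $\ell=0$ of the construction in Appendix E.

**The follower.** The follower cannot influence $c_1$, so its direct critic discards that cost. For the gradient entry $(u_{2,2},x_{2,2})$, formula (4) gives
$$V_{\rm dir}=4m+12+\frac8m+\frac2{m^2},\qquad V_{\rm cen}=32+\frac{16}m+\frac8{m^2}.$$

| $m$ | 1 | 10 | 100 | 1000 |
|---|---|---|---|---|
| $V_{\rm dir}/V_{\rm cen}$ | 0.46 | 1.57 | 12.8 | 125 |

The two critics use the same features. Hence Lemma 3.1 and (12) give $V_{\rm dir}(E)\ge(m/240)V_{\rm cen}(E)$ for *every* $E$. For large $m$, the local Q-function is harder to learn than the global one in all directions.

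**The leader.** The indirect architecture can also damage the gradient of the agent that uses it. Change the evaluated gain so that $u_{2,2}=q$, and keep $K^{\rm play}=0$. This leaves $X$, $X_K$ and the value matrices unchanged.

The leader's gradient entry $(u_{1,2},q)$ has $f=u_{1,2}(q+u_{2,2})$ and $\Pi_{\{1\}}f=u_{1,2}\,q$. For the indirect architecture,
$$M=u_{1,2}\,q\,(P_1+P_2)+u_{1,2}u_{2,2}P_2.$$
The cross terms in (4) are odd in $u_{2,2}$ and vanish, so $V_{\rm ind}\ge2\|P_2\|_X^2>2m$. Lemma 3.1 and (12) give $V_{\rm dir}\le960$ for all $m\ge1$.

## 6. Conclusion

An exact decomposition of the Q-function can multiply the sample complexity by a factor of order $\min\{\chi,\sqrt\kappa\}$, and by no more. The coupling graphs determine whether an unbounded loss is possible, and the data distribution limits its size. These results concern the high-accuracy limit at a fixed gain. Smaller critics remain cheaper to compute and become identifiable from fewer samples. We have not determined the sample size at which the asymptotic comparison takes over.

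# Appendix

## A. Proof of Proposition 3.1

Consider one critic and let $\Delta=\tilde Q-Q$. Since $Q-C=\Theta^\top P\Theta$, equation (1) is equivalent to
$$b_T(\phi,\Delta)=\frac1T\sum_{t=1}^T\phi(z(t))\,\varepsilon(t)\qquad\text{for all }\phi\in\mathcal H_{\mathcal J}, \tag{6}$$
where $\varepsilon=2w^\top P\Theta z+w^\top Pw-\operatorname{tr}P$ and
$$b_T(\phi,\Delta)=\frac1T\sum_t\phi(z(t))\Big[z(t)^\top\Delta z(t)-x(t+1)^\top\bar K^\top\Delta\bar Kx(t+1)+\operatorname{tr}(\bar K^\top\Delta\bar K)\Big].$$
By the ergodic theorem, $b_T$ converges almost surely to the bilinear form
$$b(\phi,\Delta)=\mathbb E\big[\phi\;z^\top(\Delta-L^\top\Delta L)z\big].$$
Because $\mathcal J$ is closed and $L$ is stable, $\Delta\mapsto\Delta-L^\top\Delta L$ is a bijection of the symmetric matrices supported on $\mathcal J$. Hence $b$ is nondegenerate, and (6) is uniquely solvable for all large $T$.

The summands on the right of (6) are stationary, ergodic, square-integrable martingale differences. For such a sequence, the sum divided by $\sqrt T$ converges in distribution to a centered Gaussian with the variance of one summand (Billingsley, 1961). Thus $\Delta=O_P(T^{-1/2})$. By (3),
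$$b(\Pi_{\mathcal J}f,\Delta)=\langle\mathcal L(L,E),\Delta-L^\top\Delta L\rangle=\langle E,\Delta\rangle.$$
Taking $\phi=f_a$ for critic $a$ and summing gives
$$\sqrt T\Big\langle E,\sum_a\Delta_a\Big\rangle=\frac1{\sqrt T}\sum_t\big(2w^\top M\Theta z+w^\top Mw-\operatorname{tr}M\big)(t)+o_P(1).$$
Given $z$, the summand has mean zero and variance $4\|M\Theta z\|^2+2\|M\|_F^2$. The same central limit theorem proves (4). ∎

## B. Proof of Lemma 3.1

We first bound (4) for any architecture and any $f\in\mathcal H_{\mathcal V}$. Write $z=\Sigma^{1/2}g$ with $g$ standard normal, and let $G=\Theta\Sigma^{1/2}$. Then $GG^\top=X-I$, so $\|H\|_X^2=\|HG\|_F^2+\|H\|_F^2$.

Let $\pi_a$ be the orthogonal projector onto the span of the rows of $\Sigma^{1/2}$ indexed by $\mathcal J_a$. Then $\mathcal H_{\mathcal J_a}=\{g^\top Hg:H=\pi_aH\pi_a\}$. By closedness, $P_a\Theta z$ depends only on $z_{\mathcal J_a}$, so $P_aG=P_aG\pi_a$.

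Write $f=g^\top Fg$ and $f_a=g^\top F_ag$ with $F,F_a$ symmetric. Put $\theta=\operatorname{tr}F$, $\theta_a=\operatorname{tr}F_a$ and $W=\mathbb E[fgg^\top]$. Gaussian fourth moments and the definition of the projection give
$$\|f\|_2^2=2\|F\|_F^2+\theta^2,\qquad W=2F+\theta I,\qquad \pi_aW\pi_a=2F_a+\theta_a\pi_a. \tag{7}$$
In particular, $2\|f\|_2^2\le\|W\|_F^2$. When $f$ is given by (3),
$$W=\Sigma^{-1/2}\mathcal L(L,E)\Sigma^{-1/2}. \tag{8}$$

The vector $MGg$ is a homogeneous cubic in $g$. It is therefore the orthogonal sum of its Hermite components of degrees one and three. By (7), the first component is $Ug$, where
$$U=\mathbb E[MGgg^\top]=\sum_aP_aG(2F_a+\theta_aI)=\sum_aP_aGW\pi_a .$$
The degree-three component of a cubic form has second moment $3!$ times the squared norm of its symmetrized coefficient tensor (Janson, 1997, Chapter 3). Symmetrization does not increase the norm. So this second moment is at most
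$$6\Big\|\sum_aP_aG\otimes F_a\Big\|_F^2=3\,\mathbb E\|MG-\mathbb E[MG]\|_F^2\le3\,\mathbb E\|MG\|_F^2 .$$
Substituting in (4) yields
$$2\,\mathbb E\|M\|_F^2\ \le\ V_{\mathcal A}\ \le\ 12\,\mathbb E\|M\|_X^2+4\|U\|_F^2. \tag{9}$$

For a single critic, replace $f$ by $\Pi_{\mathcal J}f$, which leaves $M$ unchanged. Put $D=PG$. Then $\|U\|_F\le(|\theta|+2\|F\|_F)\|D\|_F\le\sqrt3\|f\|_2\|P\|_X$, and (9) gives the upper bound. For the lower bound, Gaussian integration by parts gives
$$\begin{aligned}\mathbb E[f^2\|Dg\|^2]&=\|f\|_2^2\|D\|_F^2+4\theta\operatorname{tr}(DFD^\top)+8\|DF\|_F^2\\&=\big(2\|F\|_F^2+\tfrac12\theta^2\big)\|D\|_F^2+\tfrac12\|\theta D+4DF\|_F^2\ \ge\ \tfrac12\|f\|_2^2\|D\|_F^2 .\end{aligned}$$
Hence $V\ge2\|f\|_2^2(\|D\|_F^2+\|P\|_F^2)=2\|f\|_2^2\|P\|_X^2$. ∎

## C. Proof of Lemma 4.1

We use two elementary facts. First, if vectors $v_a$ have pairwise nonnegative inner products and $\|f_a\|_2\le1$, then
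$$\mathbb E\Big\|\sum_af_av_a\Big\|^2=\sum_{a,b}\mathbb E[f_af_b]\langle v_a,v_b\rangle\le\Big\|\sum_av_a\Big\|^2. \tag{10}$$
Second, if $\Phi_a\succeq0$ are Hermitian with sum $\Phi$ and $\|\pi_a\|\le1$, then
$$\Big\|\sum_a\Phi_aY\pi_a\Big\|_F\le\|\Phi\|^{1/2}\|\Phi^{1/2}Y\|_F. \tag{11}$$
To see this, pair the sum with any $Y'$. By the Cauchy–Schwarz inequality, the result has modulus at most
$$\sum_a\|\Phi_a^{1/2}Y'\|_F\|\Phi_a^{1/2}Y\|_F\le\|\Phi^{1/2}Y'\|_F\|\Phi^{1/2}Y\|_F.$$

**The bound $\sqrt\kappa$.** In an eigenbasis of $X$ with eigenvalues $\lambda_k$, every symmetric $H$ satisfies
$$\|H\|_X^2=\sum_{k,l}\frac{\lambda_k+\lambda_l}2H_{kl}^2,\qquad\|X^{1/4}HX^{1/4}\|_F^2=\sum_{k,l}\sqrt{\lambda_k\lambda_l}\,H_{kl}^2 .$$
The first quantity lies between $1$ and $\sqrt\kappa$ times the second. The matrices $X^{1/4}P_aX^{1/4}$ are positive semidefinite, so their inner products are nonnegative. Applying (10) to them proves (a) with constant $\sqrt\kappa$.

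For (b), apply (11) with $\Phi_a=P_a$ and $Y=X^{1/2}Z$. The squared norm is at most
$$\|P\|\,\|X^{1/2}PX^{1/2}\|\,\|Z\|_F^2\le\sqrt\kappa\,\|PX^{1/2}\|^2\|Z\|_F^2\le\sqrt\kappa\,\|P\|_X^2\|Z\|_F^2 .$$

**The bound $2\chi$.** Choose $\mu_\pm>0$ with $\mu_-X_K\preceq X\preceq\mu_+X_K$ and $\mu_+/\mu_-=\chi$. For $\zeta$ on the unit circle, define
$$\Psi(\zeta)=\sum_{t\ge0}A_K^t\zeta^t,\qquad\Phi_a=\Psi^*N_a\Psi\succeq0,\qquad\Phi=\sum_a\Phi_a.$$
Let $\int$ denote the average over the circle. For $k\ge0$, the coefficient of $\zeta^k$ in $\Phi_a$ is $P_aA_K^k$, and the coefficient of $\zeta^{-k}$ is its transpose. For real numbers $s_a$ and $H=\sum_as_aP_a$, Parseval's identity gives
$$\int\Big\|\sum_as_a\Phi_a\Big\|_F^2=\|H\|_F^2+2\sum_{k\ge1}\|HA_K^k\|_F^2.$$
This lies between $\|H\|_{X_K}^2$ and $2\|H\|_{X_K}^2$. In particular, $\mu_+\int\|\Phi\|_F^2\le2\chi\|P\|_X^2$.

Since $\int\operatorname{tr}(\Phi_a\Phi_b)\ge0$, we may apply (10) to the functions $\Phi_a$. This proves (a):
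$$\mathbb E\Big\|\sum_af_aP_a\Big\|_X^2\le\mu_+\,\mathbb E\int\Big\|\sum_af_a\Phi_a\Big\|_F^2\le\mu_+\int\|\Phi\|_F^2\le2\chi\|P\|_X^2 .$$

For (b), let $Y_k=(A_K^k)^\top X_K^{-1}X^{1/2}Z$ and $Y(\zeta)=\sum_{k\ge0}Y_k\zeta^{-k}$. Then
$$\int\Phi_aY=\sum_{k\ge0}P_aA_K^kY_k=P_aX^{1/2}Z,\qquad\int\|Y\|_F^2=\|X_K^{-1/2}X^{1/2}Z\|_F^2\le\mu_+\|Z\|_F^2 .$$
Applying (11) at each $\zeta$, and then the Cauchy–Schwarz inequality, gives
$$\Big\|\sum_aP_aX^{1/2}Z\pi_a\Big\|_F^2\le\Big(\int\|\Phi\|\,\|Y\|_F\Big)^2\le\mu_+\|Z\|_F^2\int\|\Phi\|_F^2\le2\chi\|Z\|_F^2\|P\|_X^2 .\qquad∎$$

## D. Proof of the upper bound in Theorem 4.1 and of Corollary 4.1

Let $\mathcal J$ be the set of the joint critic. Since $\Pi_{\mathcal J_a}\Pi_{\mathcal J}=\Pi_{\mathcal J_a}$, replacing $f$ by $\Pi_{\mathcal J}f$ changes neither variance. We make this replacement.

As $\|f_a\|_2\le\|f\|_2$, Lemma 4.1(a) gives $\mathbb E\|M\|_X^2\le\beta\|f\|_2^2\|P\|_X^2$. By (7),
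$$U=\theta PG+2\sum_aP_aX^{1/2}Z\pi_a,\qquad Z=X^{-1/2}GF.$$
Here $\|Z\|_F\le\|F\|_F$ because $GG^\top\preceq X$. Lemma 4.1(b) now gives
$$\|U\|_F^2\le\big(|\theta|+2\sqrt\beta\|F\|_F\big)^2\|P\|_X^2\le(1+2\beta)\|f\|_2^2\|P\|_X^2 .$$
Combining (9) with the lower bound of Lemma 3.1, we obtain
$$V_{\mathcal A}\le(20\beta+4)\|f\|_2^2\|P\|_X^2\le(10\beta+2)V_{\rm joint}.$$
Since $\beta\le2\min\{\chi,\sqrt\kappa\}$ and $\min\{\chi,\sqrt\kappa\}\ge1$, this proves (5).

The first claim of the corollary is a special case of (5). For the second, append the critics $(\mathcal I_Q^j,C_j)$, $j\notin\mathcal I^i_{\rm GD}$, to the direct or indirect architecture. Their estimates vanish in the rows of $u_i$, so the estimated gradient entries of agent $i$ do not change. The centralized critic is a joint critic for the enlarged architecture, so (5) applies. Finally, if $K^{\rm play}=K$, then $X=\mathcal L(A_K,I+\sigma_\eta^2BB^\top)$ and $\chi\le1+\sigma_\eta^2\|B\|^2$. ∎

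## E. Proof of Theorem 4.2 and of the lower bound in Theorem 4.1

**Construction.** Suppose that agents $j_+,j_-,k$ satisfy
$$\mathcal I_Q^{j_+}\cap\mathcal I_Q^{j_-}\ne\emptyset,\qquad k\in\mathcal I_Q^{j_+}\setminus\mathcal I_Q^{j_-}.$$
Then some agent $h$ has directed paths $\gamma_+$ to $\mathcal I_C^{j_+}$ and $\gamma_-$ to $\mathcal I_C^{j_-}$ in the union of the state and observation graphs. Paths of length zero are allowed. Choose $h$ and the paths to minimize their total length $\ell$. By minimality the paths meet only at $h$, so $\ell\le N-1$. Also $k\ne h$, because $h\in\mathcal I_Q^{j_-}$.

Fix $m\ge\max\{1,\ell\}$ and take $K^{\rm play}=K$ and $\sigma_\eta=1$. All coefficients not specified below are zero.

1. Let $p,q,r$ be the first three state coordinates of $h$. Set $p(t+1)=\sqrt m\,r(t)+m\,u_{h,1}(t)+w_p(t)$. The *signal* of $h$ on $\gamma_\pm$ is $p\pm\sqrt m\,q$.
2. Each later agent $v$ on a path has signal $x_{v,1}$, into which it copies the signal $s$ of its predecessor. Along a state edge, set $x_{v,1}(t+1)=s(t)+w_{v,1}(t)$. Otherwise the edge is an observation edge. In that case let $K$ prescribe $u_{v,1}=s/\sqrt m$, and set $x_{v,1}(t+1)=\sqrt m\,u_{v,1}(t)+w_{v,1}(t)$.
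3. The cost of $j_\pm$ is $1/m$ times the square of the last signal on $\gamma_\pm$.

For now all control penalties are zero. The variances are continuous in the costs, while $\chi$ and $\kappa$ do not depend on the costs. So the strict inequalities between variances obtained below persist when we set $R_j=\delta I$ for a small $\delta>0$.

**Covariances.** The matrix $A_K$ is nilpotent, so $K$ is stabilizing. We have
$$\operatorname{Var}p=m^2+m+1\le3m^2,\qquad \operatorname{Var}x_{v,1}\le(m+1)^2+\ell(m+1)\le6m^2.$$
At a given time, coordinates at different depths along the paths depend on disjoint sets of noise variables. Hence $X\succeq I$ is block diagonal with blocks of size at most two, and $\kappa\le12m^2$.

Next, $BB^\top\preceq mI+m^2e_pe_p^\top$. Since $A_Ke_r=\sqrt m\,e_p$, we have $m^2\mathcal L(A_K,e_pe_p^\top)\preceq mX_K$. Therefore $X_K\preceq X\preceq(1+2m)X_K$, and $\chi\le3m$.

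**Value matrices.** Summing the costs along a noiseless closed-loop trajectory gives
$$x^\top P_\pm x=\Big(\frac p{\sqrt m}\pm q\Big)^2+r^2+\frac1m\sum_{v\in\gamma_\pm\setminus\{h\}}x_{v,1}^2 .$$
The $q$ coordinate of $P_+x$ has variance $(m+1)^2/m$. The sum $P_++P_-$ is diagonal, with nonzero entries $2/m,2,2$ and $\ell$ entries $1/m$. Since $\|H\|_X^2=\mathbb E\|Hx\|^2$,
$$\|P_+\|_X^2>m,\qquad\|P_++P_-\|_X^2\le20+6\ell. \tag{12}$$

**The test entry.** Let $E_0$ be the gradient entry of agent $k$ for the pair $(u_{k,2},x_{k,2})$. These two coordinates are independent standard normals, independent of the rest of $z$, and they do not enter $\Theta z$. Hence $\|E_0\|_F^2=2$, and (3) gives $f=u_{k,2}x_{k,2}$. Moreover, $\Pi_{\mathcal J}f$ equals $f$ if $k\in\mathcal J$ and zero otherwise. For any architecture, (4) therefore gives
$$V_{\mathcal A}(E_0)=4\|P'G\|_F^2+2\|P'\|_F^2,\qquad P'=\sum_{a:\,k\in\mathcal J_a}P_a .$$
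By (12), this exceeds $2m$ when $P'=P_+$. It is positive and at most $80+24\ell$ when $P'=P_++P_-$. The ratio of the two variances thus exceeds
$$\frac m{40+12\ell}\ge\frac m{40N}. \tag{13}$$

**Proof of Theorem 4.2(a).** If the sets coincide, the estimates agree because the solution of (1) is linear in $C$. Otherwise choose $j_\pm\in\mathcal I^i_{\rm GD}$ and $k\in\mathcal I_Q^{j_+}\setminus\mathcal I_Q^{j_-}$. Both sets contain $i$, so the construction applies. The indirect architecture has $P'=P_+$ and the direct one has $P'=P_++P_-$. The first inequality is then (13).

For the second, $\mathrm{MSE}_{\rm ind}\ge V_{\rm ind}(E_0)/2>m$. It remains to bound $\mathrm{MSE}_{\rm dir}$ independently of $m$. The entries of $K$ have modulus at most one, and $X\succeq I$. Hence $\|\Sigma^{-1}\|\le(1+\|K\|)^2\le(1+d)^2$.

Since $K^{\rm play}=K$, we have $L\Sigma L^\top\preceq\Sigma$. So $\Sigma^{-1/2}L\Sigma^{1/2}$ is a nilpotent contraction, and (8) gives $\|W\|_F\le d(1+d)^2\|E\|_F$ for every $E$. Lemma 3.1, the inequality $2\|f\|_2^2\le\|W\|_F^2$ and (12) now bound $\mathrm{MSE}_{\rm dir}$ by a function of $d$ alone.

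**Proof of Theorem 4.2(b).** Suppose that the disjointness condition holds. Let $P_{\rm in}$ and $P_{\rm out}$ be the sums of the $P_j$ over $\mathcal I^i_{\rm GD}$ and over its complement. They have disjoint supports, so $\|P_{\rm in}+P_{\rm out}\|_X^2=\|P_{\rm in}\|_X^2+\|P_{\rm out}\|_X^2$. Lemma 3.1 gives
$$V_{\rm dir}\le24\|f\|_2^2\|P_{\rm in}\|_X^2\le12V_{\rm cen}.$$

If the condition fails, choose $j_+\in\mathcal I^i_{\rm GD}$ and $j_-\notin\mathcal I^i_{\rm GD}$ whose value dependence sets intersect, and take $k=i$. The direct and indirect architectures both have $P'=P_+$, and the centralized one has $P'=P_++P_-$. Apply (13).

**Proof of the lower bound in Theorem 4.1.** Let $m=\min\{\chi_0,\sqrt{\kappa_0}\}/\sqrt{12}$. If $m\ge1$, use the two-agent leader–follower graphs with $i=h=j_-=1$ and $k=j_+=2$. Then $\ell=0$, $\chi\le\chi_0$ and $\kappa\le\kappa_0$. By (13), the ratio exceeds $m/40\ge\min\{\chi_0,\sqrt{\kappa_0}\}/140$. If $m<1$, it suffices to take one agent with $A=B=0$ and $S_1=I$, for which $\chi=\kappa=1$ and the ratio is one. ∎

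## F. Proof of Theorem 4.3

**(a)** The linear map $E\mapsto W$ in (8) and its inverse have norms $\lesssim1$. Since $V_{\mathcal A}$ is a positive semidefinite quadratic form in $W$, we have $\mathrm{MSE}_{\mathcal A}\asymp\sum_WV_{\mathcal A}$, where $W$ runs over an orthonormal basis of symmetric matrices. We sum the terms of (9) over this basis, noting that $\|X\|\le\Lambda$.

Let $\tau_{ab}=\operatorname{tr}(\pi_a\pi_b)$. By (7),
$$\theta_a=\frac{\langle\pi_a,W\rangle}{d_{aa}+2},\qquad 2F_a=\mathcal B_aW:=\pi_aW\pi_a-\frac{\langle\pi_a,W\rangle}{d_{aa}+2}\pi_a .$$
Since $\mathbb E[f_af_b]=2\langle F_a,F_b\rangle+\theta_a\theta_b$,
$$\sum_W\mathbb E\|M\|_F^2=\sum_{a,b}\Big[\tfrac12\operatorname{tr}(\mathcal B_a\mathcal B_b)+\frac{\tau_{ab}}{(d_{aa}+2)(d_{bb}+2)}\Big]\operatorname{tr}(P_aP_b). \tag{14}$$
Every factor $\operatorname{tr}(P_aP_b)$ is nonnegative, so we may bound the brackets individually.

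The operator $\mathcal B_a$ is positive semidefinite and is dominated by the projection $W\mapsto\pi_aW\pi_a$. It fixes the traceless matrices in the range of that projection. The ranges of $\pi_a$ and $\pi_b$ share a subspace of dimension $d_{ab}$, and $d_{ab}$ is either zero or at least two. In the latter case, $\mathcal B_a$ and $\mathcal B_b$ both dominate one projection of rank $d_{ab}(d_{ab}+1)/2-1\ge d_{ab}^2/2$. In either case,
$$\tfrac12d_{ab}^2\le\operatorname{tr}(\mathcal B_a\mathcal B_b)\le\tfrac12\big(\tau_{ab}^2+\operatorname{tr}[(\pi_a\pi_b)^2]\big)\le\tau_{ab}^2 .$$
Together with (9) and (14), this proves the lower bound.

For the upper bound, extend the basis to all $d\times d$ matrices to get
$$\sum_W\|U\|_F^2\le\Big\|\sum_aP_aG\otimes\pi_a\Big\|_F^2\le\|G\|^2\sum_{a,b}\tau_{ab}\operatorname{tr}(P_aP_b).$$
It remains to show that $\tau_{ab}\lesssim d_{ab}$. Let $\Sigma_{ab}=\operatorname{Cov}(z_{\mathcal J_a},z_{\mathcal J_b})$. Then
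$$\tau_{ab}=\|\Sigma_{aa}^{-1/2}\Sigma_{ab}\Sigma_{bb}^{-1/2}\|_F^2\le\Lambda^2\|\Sigma_{ab}\|_F^2.$$
A closed set is driven only by the noises of its own agents. So $\Sigma_{ab}$ is a submatrix of the covariance $\Sigma^0\preceq\Sigma$ of the part of $z$ driven by the noises of $\mathcal J_a\cap\mathcal J_b$. There are $d_{ab}$ such scalar noise sequences. Each contributes $\lesssim1$ to $\operatorname{tr}\Sigma^0$, because $\|K^{\rm play}\|$, $\sum_t\|L_{\rm play}^t\|^2$ and $\sigma_\eta^2\le\|\Sigma\|$ are at most $\Lambda$. Thus $\|\Sigma_{ab}\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma^0\lesssim d_{ab}$.

**(b)** Since $\bar KA_K^t=L^t\bar K$, both choices of $\Gamma$ satisfy $\Gamma\succeq I$ and $\|\Gamma\|\lesssim1$. Hence $\|E\|_F\lesssim1$, and (8) gives $\|f\|_2\lesssim1$. As $\kappa\le\Lambda$, inequality (5) and Lemma 3.1 yield $V_{\mathcal A}(E)\lesssim\|P\|_F^2$.

For the lower bound, let $\nu^\top z$ be the coordinate of $u-Kx$ that corresponds to the control coordinate in (2), and set $\phi=(\nu^\top z)\,x_o$. Every closed set containing $i$ contains $\mathcal I_O^i$, so $\phi\in\mathcal H_{\mathcal J_a}$ for all $a$.

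Write $\phi=z^\top Hz$ with $H$ symmetric. Since $\nu^\top\bar K=0$, we have $L^\top HL=0$. Therefore (2) and (3) give
$$\mathbb E[f_a\phi]=\mathbb E[f\phi]=\langle E,H\rangle=\Gamma_{oo}\ge1\qquad\text{for all }a.$$
It follows that $\mathbb E[\phi M]=\Gamma_{oo}P$. By the Cauchy–Schwarz inequality and (9),
$$\|P\|_F^2\le\|\phi\|_2^2\;\mathbb E\|M\|_F^2\lesssim V_{\mathcal A}(E).\qquad∎$$
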